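# ONE UPDATE IDENTITY FOR THE GP-LCB REGRET BOUND UNDER AN ELICITED PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise preferences can be turned into a Gaussian-process prior for Bayesian optimization. Anonymous (2027) proves that, under an alignment condition at the inducing points, this prior gives GP-LCB a simple-regret bound no larger than that of the reference prior. That proof decomposes reproducing kernel Hilbert spaces before and after initialization, and then develops a separate self-normalized inequality. This paper replaces both parts with one identity, obtained by maximizing a quadratic in two orders. The identity shows that an observation changes an error potential by the same amount on every subspace containing the observed functional. Applied to pseudo-observations that reproduce the elicited prior, it extends alignment from the inducing points to the whole domain. Applied to real observations, it expresses the potential through a likelihood ratio, which gives the confidence bound. The theorem follows with its original hypotheses, algorithm and constants.

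## 1 INTRODUCTION

An informative prior changes both the center and the width of an optimizer's confidence intervals. A regret guarantee for such a prior must therefore show that the shifted, narrower intervals still contain the objective.

Theorem 1 of Anonymous (2027) gives this guarantee for priors elicited from a language model. Its proof has two substantial parts. The geometric part turns a condition at finitely many inducing points into a norm bound in a reproducing kernel Hilbert space (RKHS). The probabilistic part turns that bound into confidence intervals valid at all times. Shorter arguments are already available for the probabilistic part (Kirschner et al., 2025; Maran & Szepesvári, 2026), but they leave the geometric part in place.

The key idea of this paper is that **both parts ask how the error of a Gaussian model changes under one scalar observation.** The contributions are as follows:

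- **An update that does not depend on the subspace.** The error is defined as a supremum over linear functionals. Its change under an observation is computed without inverting a matrix or an operator, and it is the same on every subspace containing the observed functional.
- **Alignment without decomposition.** The elicited prior is exactly the reference prior conditioned on finitely many scalar pseudo-observations. The update identity then does all the work of the geometric part.
- **The full theorem from the same identity.** A known likelihood-ratio martingale supplies the confidence bound. Beyond Gaussian conditioning and elementary linear algebra, the proof of the theorem cites only Ville's maximal inequality.

Appendix A credits the ingredients taken from earlier work.

## 2 Problem Setup

The setting is that of Anonymous (2027). A fixed function $f$ on $\mathcal X\subseteq\mathbb R^d$ has a minimizer $x^\star$. A query at $x$ returns $f(x)+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of the past and $\sigma>0$.

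The reference prior is $\pi_0=\mathcal{GP}(0,k_0)$. For a set $\mathcal Z$ of $m$ inducing points, write $k_0(\mathcal Z,\mathcal Z)=LL^\top$ and $\phi(x)=L^{-1}k_0(\mathcal Z,x)$. Finitely many comparisons $e=(x,x',s)$ are given, with arbitrary labels $s\in\{-1,1\}$. For a fixed $\tau>0$, put $b_e=s[\phi(x')-\phi(x)]/\tau$.

Let $\psi=-\log\Phi$, where $\Phi$ is the standard normal distribution function. Differentiation gives $\psi''(z)=\Phi'(z)\Phi(z)^{-2}\int_{-\infty}^z\Phi>0$. Define the unique mode $\hat v$ and the diagonal matrix $D$ by

$$
\hat v=\arg\min_{v\in\mathbb R^m}\Big\{\tfrac12\|v\|^2+\sum_e\psi(b_e^\top v)\Big\},
\qquad
D_{ii}=1+\sum_e\psi''(b_e^\top\hat v)\,b_{e,i}^2 .
\tag{1}
$$

The elicited prior $\pi_{\rm pref}$ has mean and kernel

$$
m_{\rm pref}(x)=\phi(x)^\top\hat v,
\qquad
k_{\rm pref}(x,x')=k_0(x,x')-\phi(x)^\top(I-D^{-1})\phi(x').
\tag{2}
$$

Both priors are conditioned on the same $n_0$ initial evaluations $\mathcal D_{\rm ini}=(X_{\rm ini},\mathbf z_{\rm ini})$. The resulting models are $\pi_j^\circ=\mathcal{GP}(\mu_j^\circ,k_j^\circ)$ for $j\in\{0,{\rm pref}\}$.

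## 3 Method

The proof follows one quantity, an error potential, through a sequence of scalar observations.

### 3.1 Scalar Observations

Let $\Lambda$ be the space of finite linear combinations of the evaluation functionals $\mathrm{ev}_x:h\mapsto h(x)$. Every kernel extends bilinearly to $\Lambda$. Write $k'\preceq k$ if $k'(\ell,\ell)\le k(\ell,\ell)$ for all $\ell\in\Lambda$.

An *observation* is a triple $(a,y,\lambda)\in\Lambda\times\mathbb R\times(0,\infty)$. It updates $\pi=\mathcal{GP}(\mu,k)$ by conditioning $g\sim\pi$ on $a(g)+\xi=y$, with independent noise $\xi\sim\mathcal N(0,\lambda)$. With $u=y-a(\mu)$ and $w=\lambda+k(a,a)$, the updated model $\pi'=\mathcal{GP}(\mu',k')$ satisfies

$$
\ell(\mu')=\ell(\mu)+\frac{k(\ell,a)\,u}{w},
\qquad
k'(\ell,\ell)=k(\ell,\ell)-\frac{k(\ell,a)^2}{w}.
\tag{3}
$$

Several observations give the same posterior in any order. Equation (3) and Cauchy–Schwarz also give

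$$
(\lambda/w)\,k\preceq k'\preceq k.
\tag{4}
$$

### 3.2 The Error Potential

For a linear subspace $W\subseteq\Lambda$, define

$$
G_\pi(\ell)=2\ell(f-\mu)-k(\ell,\ell),
\qquad
P_W(\pi)=\sup_{\ell\in W}G_\pi(\ell),
\qquad
P=P_\Lambda .
$$

The potential has two elementary properties, each valid when its right side is finite:

$$
P(\pi)\le\|f-\mu\|_{\mathcal H_k}^2,
\qquad\qquad
[\ell(f-\mu)]^2\le P(\pi)\,k(\ell,\ell).
\tag{5}
$$

Here $\mathcal H_k$ is the RKHS of $k$. The first inequality follows from $2\ell(h)\le2\|h\|_{\mathcal H_k}\sqrt{k(\ell,\ell)}\le\|h\|_{\mathcal H_k}^2+k(\ell,\ell)$. The second is the discriminant condition for $G_\pi(c\ell)\le P(\pi)$ to hold for all real $c$.

## 4 Theoretical Analysis

This section states the theorem and a supplement to it. Appendix B contains the proofs.

**Assumption 1.** The domain $\mathcal X$ is compact and nonempty. The kernel $k_0$ is continuous, $k_0(x,x)\le\kappa^2<\infty$ on $\mathcal X$, and $k_0(\mathcal Z,\mathcal Z)\succ0$ with $m\ge1$. The objective satisfies $\|f\|_{\mathcal H_{k_0}}\le B_0<\infty$. Both priors are fixed before $f$ is queried.

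Put $v_f=L^{-1}f(\mathcal Z)$, $\bar v_j=L^{-1}\mu_j^\circ(\mathcal Z)$ and $V_j=L^{-1}k_j^\circ(\mathcal Z,\mathcal Z)L^{-\top}$. The error of model $j$ at the inducing points is

$$
A_j=(v_f-\bar v_j)^\top V_j^{-1}(v_f-\bar v_j).
$$

Fix $\delta\in(0,1)$ and any finite $B\ge\|f-\mu_0^\circ\|_{\mathcal H_{k_0^\circ}}$. With $\gamma_0=0$, define

$$
\gamma_N(k)=\tfrac12\sup_{X\in\mathcal X^N}\log\det\big(I+\sigma^{-2}k(X,X)\big),
\qquad
C_{\sigma,\kappa}=\frac{8\kappa^2}{\log(1+\kappa^2/\sigma^2)},
$$

$$
\beta_t^j=\Big[B+\sqrt{2\gamma_{t-1}(k_j^\circ)+2\log(2/\delta)}\Big]^2 .
$$

Run $j$ of exact GP-LCB starts from $\pi_j^\circ$. In round $t\ge1$, with current posterior $\mathcal{GP}(\mu,k)$, it queries a measurably chosen minimizer of $\mu(x)-\sqrt{\beta_t^j\,k(x,x)}$. Its simple regret $S^j_{n_0+N}$ is the least value of $f(x)-f(x^\star)$ over the initial points and the next $N$ queries.

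**Theorem 1** (Anonymous, 2027). *Let Assumption 1 hold, and let $A_{\rm pref}\le qA_0$ for some $q\in[0,1)$. Conditionally on the elicited prior and $\mathcal D_{\rm ini}$, there is an event of probability at least $1-\delta$ on which, for both $j\in\{0,{\rm pref}\}$ and every $N\ge1$,*

$$
S^j_{n_0+N}\le U_j(N):=\sqrt{\frac{C_{\sigma,\kappa}\,\beta_N^j\,\gamma_N(k_j^\circ)}{N}},
\qquad
U_{\rm pref}(N)\le U_0(N).
$$

The next proposition is not needed for Theorem 1. Its first part recovers the explicit radius given in the original paper, and its second part records slack in the alignment condition.

**Proposition 1.** *Under Assumption 1:*

*(i) The choice $B=B_0\sqrt{1+n_0\kappa^2/\sigma^2}+\|\mathbf z_{\rm ini}\|/\sigma$ is admissible.*

*(ii) For any admissible $B$, the conclusion of Theorem 1 holds whenever $A_{\rm pref}\le A_0+2B\sqrt{2\log(2/\delta)}$.*

## 5 Comparison with Earlier Proofs

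The original proof is the only earlier proof of Theorem 1 known to me. A stronger baseline replaces its mixture argument with the direct supermartingale computation of Maran & Szepesvári (2026, proof of Lemma C.2). Table 1 compares the present proof with both.

Table 1: What each proof uses at each step.

| Step | Original proof | Stronger baseline | This paper |
|---|---|---|---|
| Elicited prior | Residual kernel, RKHS direct sum | Unchanged | Pseudo-observations |
| Initialization | Posterior RKHS norm formula, marginalization of the residual, second direct sum | Unchanged | Observations commute |
| Alignment | Cancellation of a common residual norm | Unchanged | Lemma 1 |
| Posterior error | Operator formulas, split into bias and noise | Unchanged | Lemma 1 |
| Martingale | Gaussian mixture, finite-rank truncation, Fatou's lemma | Rank-one inverse update, exponential-moment computation | A density integrates to one |

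One could instead use the Bayes-rule argument of Kirschner et al. (2025) for the last two rows. It compares finite-dimensional prior and posterior densities, so it needs a passage to kernels, and it leaves the first three rows unchanged. Here Lemma 1 makes that passage unnecessary and also settles alignment. All of these proofs finish with Ville's inequality and the usual optimism argument.

## 6 Conclusion

Elicited preferences and objective evaluations act on the Gaussian model through the same scalar update. One identity for that update yields both the alignment step and the confidence step of Theorem 1.

**Limitations.** As in the original theorem, the result compares upper bounds and not realized regrets, and alignment depends on unknown values of $f$. The likelihood-ratio step uses the Gaussian noise that the theorem assumes.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

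## A Related Work

**Regret bounds for Gaussian-process optimization.** Theorem 1 and the prior construction belong to Anonymous (2027). In RKHS language, Lemma 2 below is a consequence of that paper's Lemma 2; the proof given here is independent of it. The optimism and information-gain steps follow Srinivas et al. (2010). Bounding simple regret at the round of least variance is also a known device (Wang et al., 2018).

**Time-uniform confidence bounds.** The standard route uses self-normalized martingales (Abbasi-Yadkori et al., 2011; Chowdhury & Gopalan, 2017; Whitehouse et al., 2023). Maran & Szepesvári (2026) verify the relevant supermartingale one step at a time. The martingale used below is the classical predictive likelihood ratio, also known as the prior–posterior ratio (Waudby-Smith & Ramdas, 2020; Neiswanger & Ramdas, 2021). Kirschner et al. (2025) derive regression confidence sets from it, and theirs is the closest earlier argument to the probabilistic step here. The squared radius in Eq. (9) appears in their work and in Flynn & Reeb (2025). Neither the martingale nor the radius is new.

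**Least-squares identities and pseudo-data.** For $W=\Lambda$, summing Lemma 1 over evaluations gives a form of the ridge-regression identity of Zhdanov & Kalnishkan (2011), who trace its linear case to Azoury & Warmuth (2001). The same increment is familiar from the analysis of recursive least squares. Writing an inverse quadratic form as a supremum is standard convex duality, used for self-normalized processes by Chen et al. (2026), among others. Representing approximate posteriors by Gaussian pseudo-data is standard too (Rasmussen & Williams, 2006, Section 3.6; Wilson et al., 2020, Section 5.3). What this paper adds is the form of the identity that holds on every subspace at once, and its combination with pseudo-data to remove the RKHS decompositions.

## B Proofs for Section 4

The elicited prior and $\mathcal D_{\rm ini}$ are held fixed throughout. Ville's inequality (Ville, 1939) states that a nonnegative martingale with $M_0=1$ satisfies $\Pr(\exists t:M_t\ge c)\le1/c$ for every $c>0$.

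### B.1 Proof of Theorem 1

The update identity comes first. It is then applied to the preferences, and finally to the evaluations.

**Lemma 1 (Update identity).** *Let the observation $(a,y,\lambda)$ take $\pi=\mathcal{GP}(\mu,k)$ to $\pi'$. For every subspace $W\subseteq\Lambda$ containing $a$,*

$$
P_W(\pi')=P_W(\pi)+\frac{(y-a(f))^2}{\lambda}-\frac{(y-a(\mu))^2}{\lambda+k(a,a)} .
\tag{6}
$$

*Proof.* Put $\varepsilon=y-a(f)$, and take $u,w$ as in Eq. (3). For $\ell\in W$ and $c\in\mathbb R$, expansion gives

$$
G_\pi(\ell+ca)+2c\varepsilon-\lambda c^2
=G_\pi(\ell)+2c\,[u-k(\ell,a)]-wc^2 .
$$

Take the supremum of the left side over $\ell$ and then over $c$. Since $W+ca=W$, the result is $P_W(\pi)+\varepsilon^2/\lambda$. On the right side, maximize over $c$ first. This gives $G_\pi(\ell)+[u-k(\ell,a)]^2/w$, which equals $G_{\pi'}(\ell)+u^2/w$ by Eq. (3). Its supremum over $\ell$ is $P_W(\pi')+u^2/w$. □

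**Lemma 2 (Preferences as observations).** *The initialized models satisfy $k_{\rm pref}^\circ\preceq k_0^\circ\preceq k_0$ and*

$$
P(\pi_{\rm pref}^\circ)=P(\pi_0^\circ)+A_{\rm pref}-A_0 .
\tag{7}
$$

*Proof.* Define $a_i\in\Lambda$ by $a_i(h)=(L^{-1}h(\mathcal Z))_i$. Under $\pi_0$, these $m$ functionals are independent standard normals, and $k_0(\mathrm{ev}_x,a_i)=\phi_i(x)$. For each $i$ with $D_{ii}>1$, make the observation

$$
\big(a_i,\ (1+\lambda_i)\hat v_i,\ \lambda_i\big),
\qquad \lambda_i=(D_{ii}-1)^{-1}.
$$

By independence, the effects of these observations on $\pi_0$ add. The $i$th adds $\hat v_i\phi_i(x)$ to the mean and subtracts $(1-D_{ii}^{-1})\phi_i(x)\phi_i(x')$ from the kernel. If $D_{ii}=1$, then Eq. (1) and $\psi''>0$ force $b_{e,i}=0$ for every $e$. In that case $\hat v_i=0$, so coordinate $i$ contributes nothing to Eq. (2).

These observations therefore take $\pi_0$ to $\pi_{\rm pref}$. Because the order of conditioning is irrelevant, they also take $\pi_0^\circ$ to $\pi_{\rm pref}^\circ$. Equation (4) now gives the kernel ordering and $V_j\succ0$.

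For $W=\operatorname{span}\{a_1,\dots,a_m\}$,

$$
P_W(\pi_j^\circ)=\sup_{c\in\mathbb R^m}\big\{2c^\top(v_f-\bar v_j)-c^\top V_jc\big\}=A_j .
$$

Every observation on the way from $\pi_0^\circ$ to $\pi_{\rm pref}^\circ$ has its functional in $W$. By Lemma 1, each changes $P$ and $P_W$ by the same amount. Summing these changes gives Eq. (7). □

**Proof of Theorem 1.** By Eq. (5), Lemma 2 and alignment, $P(\pi_j^\circ)\le B^2$ for both $j$.

Fix a run $j$ and abbreviate $\beta_t=\beta_t^j$ and $\gamma_t=\gamma_t(k_j^\circ)$. Number its queries $x_t$ and responses $z_t$ from the end of initialization. Let $\pi^{(t)}=\mathcal{GP}(\mu^{(t)},k^{(t)})$ be its posterior after $t$ rounds, and put $s_t^2=k^{(t-1)}(x_t,x_t)\le\kappa^2$. For $X_t=(x_1,\dots,x_t)$, Eq. (3) identifies the numbers $\sigma^2+s_i^2$ as the pivots of Gaussian elimination on $\sigma^2I+k_j^\circ(X_t,X_t)$. Hence

$$
\Gamma_t:=\sum_{i=1}^t\log(1+s_i^2/\sigma^2)
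=\log\det\big(I+\sigma^{-2}k_j^\circ(X_t,X_t)\big)\le2\gamma_t .
\tag{8}
$$

This determinant formula holds for every design and has nonnegative summands, so $\gamma_t$ and $\beta_t$ are nondecreasing.

*Confidence.* Given the past and $x_t$, the response $z_t$ has the density $p_t^\star$ of $\mathcal N(f(x_t),\sigma^2)$. The model predicts the density $p_t$ of $\mathcal N(\mu^{(t-1)}(x_t),\sigma^2+s_t^2)$. Since $\int(p_t/p_t^\star)\,p_t^\star=1$, the product

$$
M_t=\prod_{i=1}^t\frac{p_i(z_i)}{p_i^\star(z_i)}
$$

is a nonnegative martingale with $M_0=1$. Twice the logarithm of its $i$th factor is the increment in Eq. (6) for the observation $(\mathrm{ev}_{x_i},z_i,\sigma^2)$, minus $\log(1+s_i^2/\sigma^2)$. Summing gives

$$
P(\pi^{(t)})=P(\pi_j^\circ)+\Gamma_t+2\log M_t .
$$

By Ville's inequality, with probability at least $1-\delta/2$,

$$
P(\pi^{(t-1)})\le B^2+2\gamma_{t-1}+2\log(2/\delta)\le\beta_t
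\qquad\text{for all }t\ge1.
\tag{9}
$$

*Regret.* Suppose that Eq. (9) holds, and let $\alpha_t(x)=\mu^{(t-1)}(x)-\sqrt{\beta_t\,k^{(t-1)}(x,x)}$ be the function minimized by $x_t$. Applying Eq. (5) to $\mathrm{ev}_{x_t}$ and $\mathrm{ev}_{x^\star}$ gives

$$
f(x_t)-2\sqrt{\beta_t}\,s_t\le\alpha_t(x_t)\le\alpha_t(x^\star)\le f(x^\star).
$$

Given $N$, choose the round $t\le N$ with the smallest $s_t$. Concavity of $r\mapsto\log(1+r/\sigma^2)$ on $[0,\kappa^2]$, followed by Eq. (8), yields

$$
s_t^2\le\frac{C_{\sigma,\kappa}}{8}\log(1+s_t^2/\sigma^2)\le\frac{C_{\sigma,\kappa}\,\gamma_N}{4N}.
$$

Therefore $S^j_{n_0+N}\le2\sqrt{\beta_N}\,s_t\le U_j(N)$ for every $N\ge1$. A union bound covers both runs with probability at least $1-\delta$, however their noises are coupled.

*Comparison.* Lemma 2 gives $k_{\rm pref}^\circ\preceq k_0^\circ$. The determinant is monotone on positive definite matrices, so $\gamma_N(k_{\rm pref}^\circ)\le\gamma_N(k_0^\circ)$ for every $N$. Hence $\beta_N^{\rm pref}\le\beta_N^0$ and $U_{\rm pref}(N)\le U_0(N)$. □

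### B.2 Proof of Proposition 1

*Proof.* (i) Apply Lemma 1 to the initial evaluations and discard the negative terms. Since $P(\pi_0)\le B_0^2$,

$$
P(\pi_0^\circ)\le B_0^2+\sigma^{-2}\|\mathbf z_{\rm ini}-f(X_{\rm ini})\|^2 .
$$

The triangle inequality in $\mathbb R^{1+n_0}$ and the bound $|f(x)|\le\kappa B_0$ show that the right side is at most $B^2$ for the stated $B$. By the second inequality in Eq. (5), the map $k_0^\circ(\cdot,\ell)\mapsto\ell(f-\mu_0^\circ)$ is a well-defined linear functional of norm at most $B$ on a dense subspace of $\mathcal H_{k_0^\circ}$. Taking $\ell=\mathrm{ev}_x$ identifies its Riesz representative as $f-\mu_0^\circ$. Thus $\|f-\mu_0^\circ\|_{\mathcal H_{k_0^\circ}}\le B$.

(ii) The proof of Theorem 1 uses alignment only to bound $P(\pi_{\rm pref}^\circ)$. Under the weaker condition, Lemma 2 adds at most $2B\sqrt{2\log(2/\delta)}$ to the middle expression in Eq. (9). The cross term in the square defining $\beta_t$ is at least this large. So $P(\pi^{(t-1)})\le\beta_t$ still holds, and the rest of the proof is unchanged. □
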